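# Bottlenecks in Monte Carlo Simulations of the Harmonic Oscillator: Exact Results in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the conductance of the Metropolis algorithm for the isotropic harmonic oscillator as the dimension $D$ tends to infinity, for trial displacements with a radially non-increasing density and a nontrivial limiting law of the length. The sharp constant is the smaller of two terms, proportional to the mean absolute displacement and to the mean absolute energy change. When the first is strictly smaller, and very short jumps are not too frequent, a plane through the origin is an exact bottleneck in every sufficiently high dimension. The acceptance ratio that maximizes the conductance tends to $0.558$ for uniform radius sampling and to $0.452$ for uniform volume sampling. No symmetric law of the displacement is asymptotically better than the latter.

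## 1. Introduction

The Metropolis algorithm samples a Boltzmann distribution $\gamma$ by proposing a random displacement and accepting it with probability $\min(1,e^{-\beta\Delta V})$. Any symmetric law of the displacement preserves equilibrium, but the efficiency depends strongly on the choice. The law is usually tuned by monitoring a static average, and one would like to know what such an average guarantees about the dynamics.

Bouzida, Kumar and Swendsen [1] studied this tuning numerically for the simple harmonic oscillator (SHO), using the mean squared and mean absolute displacements as criteria. They compared jumps uniform in a ball (uniform volume sampling) with jumps of uniform length and direction (uniform radius sampling). Talbot, Tarjus and Viot (TTV) [2] computed both criteria exactly. For uniform radius sampling they showed that neither depends on the dimension $D$, and that the maxima lie at the acceptance ratios $P_{acc}=0.41767$ and $0.558239$. They also identified the mean squared displacement, suitably normalized, as an upper bound on the spectral gap $\lambda_1$. That criterion underlies the $0.234$ rule [3, 4], and the spectral problem has been pursued in [5, 6]. The mean absolute displacement received no dynamical interpretation in [2].

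Its natural counterpart is the conductance, or Cheeger constant. If $Q(A)$ is the probability that one step of the stationary chain goes from a region $A$ to its complement, then

$$
\Phi=\inf_{0<\gamma(A)\le 1/2}\frac{Q(A)}{\gamma(A)} .\tag{1}
$$

Thus $1/\Phi$ is the longest mean duration of a visit to a region of probability at most one half, and $\Phi^2/2\le\lambda_1\le2\Phi$ [7]. Any trial region gives an upper bound on $\Phi$. A lower bound must cover all regions.

The best lower bounds known to us are those of Andrieu, Lee, Power and Wang [8], who refined the method of Lovász and Simonovits [9]. They apply to all smooth strongly convex potentials and give the correct order $D^{-1/2}$. For the SHO with Gaussian jumps their constant is at best about $0.01$. Exact bottlenecks are known for the Ornstein–Uhlenbeck kernel, where Borell [10] proved that half-spaces are always optimal. For a Gaussian-weighted fractional perimeter, which is closer in form to $Q$, De Rosa and La Manna [11] showed that a half-space is stationary only if its boundary contains the origin. We know of no determination of the sharp constant, or of an optimal region, for the Metropolis algorithm in high dimensions.

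Here we consider radially non-increasing jump densities whose length has a nontrivial limiting law. In thermal units we prove that

$$
\sqrt D\,\Phi\longrightarrow\min\left(\frac{\langle|\Delta r|\rangle}{\pi},\ \frac{\langle|\Delta V|\rangle}{\sqrt\pi}\right).
$$

The two terms come from a plane and a sphere. When the first is strictly smaller, and under a mild condition on short jumps, the plane is exactly optimal for all large $D$. As $D\to\infty$, the value $0.558239$ of TTV becomes the true optimum of the conductance for uniform radius sampling, and the largest conductance of any symmetric jump law is asymptotic to $0.2164\,D^{-1/2}$.

## 2. One dimension

We measure energy in units of $1/\beta$ and length in units of $(\beta k)^{-1/2}$, where $k$ is the stiffness. Then $V(x)=|x|^2/2$ and $\gamma$ is the standard Gaussian law on $\mathbb R^D$. We write $\gamma_1$, $\varphi$ and $F$ for the one-dimensional law, its density and its distribution function, and put $I(p)=\varphi(F^{-1}(p))$.

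Let $X$ have law $\gamma$, and let $h=\ell\theta$, with $|\theta|=1$, be an independent displacement with a symmetric law. Put $X'=X+h$ and $R=|X|$. A prime always marks a quantity evaluated at $X'$, and a dot marks a derivative.

Each jump sees a one-dimensional oscillator. Let $Z=-X\cdot\theta$, and let $W$ be the distance from the origin to the line of the jump. Then $Z$, $W$ and $h$ are independent, $Z$ is standard normal, $W^2$ is $\chi^2_{D-1}$, and $V-V'=\ell(Z-\ell/2)$.

Downhill moves are always accepted. We denote the average restricted to them by

$$
E_\downarrow f=E[f;\ R'<R]=E[f;\ Z>\ell/2].
$$

By detailed balance, accepted uphill moves are reversed downhill moves. Hence

$$
Q(A)=E_\downarrow|1_A(X)-1_A(X')|,\tag{2}
$$

$$
m_r:=\langle|\Delta r|\rangle=2E[\ell F(-\ell/2)],\qquad
m_V:=\langle|\Delta V|\rangle=2E[\ell\,\psi(\ell/2)],\tag{3}
$$

where $\psi(s)=\varphi(s)-sF(-s)$. Likewise $P_{acc}=2E[F(-\ell/2)]$. We set

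$$
\kappa_1=m_r/\sqrt{2\pi},\qquad \kappa_2=m_V/\sqrt2,\qquad Y=\sqrt2\,\ell(Z-\ell/2).
$$

On downhill moves, $\ell\le2Z$ and $0\le Y\le Z^2$.

One further property will be essential. Given $\ell$ and a downhill move, $y=Z-\ell/2$ has a density proportional to $e^{-y^2/2}e^{-\ell y/2}$ on $y>0$. The second factor is a positive mixture of functions $e^{-sy^2}$, by the classical representation of the Laplace law as a mixture of Gaussians.

We may therefore enlarge the probability space and write $Z-\ell/2=\Theta N$ on downhill moves. Here $N$ is distributed as the absolute value of a standard normal variable and is independent of $(\Theta,h)$, while $W$ remains independent of all three. For any function $f$,

$$
E_\downarrow[\ell f(N)]=\sqrt{\tfrac\pi2}\,\kappa_1E[f(N)],\qquad
E_\downarrow[Yf(N)]=\sqrt{\tfrac\pi2}\,\kappa_2E[Nf(N)].\tag{4}
$$

## 3. D dimensions

Put $\varepsilon=D^{-1/2}$. The normalized energy $\rho=(R^2-D)/\sqrt{2D}$ is asymptotically standard normal, and $\rho'=\rho-\varepsilon Y$. The angle between $X$ and $X'$ is

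$$
\omega=\arctan\frac ZW-\arctan\frac{Z-\ell}W .
$$

On downhill moves $|Z-\ell|\le Z$, so that

$$
\frac\ell W-\frac{\ell Z^2}{W^3}\le\omega\le\frac\ell W,\qquad \omega\le2\arcsin\frac ZR\le\frac{\pi Z}R.\tag{5}
$$

In particular,

$$
\sqrt D\,E_\downarrow\omega=\frac{m_r}2+O(1/D),\qquad E_\downarrow[\omega^2\mid R,h]\le\pi^2\varepsilon^2.\tag{6}
$$

The error is uniform over all jump laws, because $\ell\le2Z$.

A uniformly oriented plane through the origin separates $X$ from $X'$ with probability $\omega/\pi$. Averaging (2) over such planes gives, for every symmetric jump law,

$$
\Phi\le\frac2\pi E_\downarrow\omega=\frac{m_r}{\pi\sqrt D}+O(D^{-3/2}).\tag{7}
$$

For an isotropic law, the half-space $H=\{x_1<0\}$ has $Q(H)=E_\downarrow\omega/\pi$.

For the lower bounds we take one jump law in each dimension and use the following assumptions.

**(A)** The displacement has a density $w_D(|h|)$ with $w_D$ non-increasing. The law of $\ell$ converges weakly to a probability law on $[0,\infty)$ other than the point mass at $0$.

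**(B)** There is a constant $C$ such that $P(\ell\le s)\le Cs$ for all $s>0$ and all $D$.

Both hold for uniform volume and uniform radius sampling with a fixed maximum displacement $\delta$, and for Gaussian jumps of variance $\delta^2/D$ per coordinate. Under (A), $m_r,m_V,\kappa_1,\kappa_2$ have positive limits. In asymptotic statements these symbols denote the limits.

**Theorem 1.** *Assume (A). For every $p\in(0,1)$,*

$$
\lim_{D\to\infty}\sqrt D\inf_{\gamma(A)=p}Q(A)=\min(\kappa_1,\kappa_2)\,I(p).\tag{8}
$$

*The limit is attained by circular cones with apex at the origin if $\kappa_1\le\kappa_2$, and by centered balls if $\kappa_2\le\kappa_1$. Moreover,*

$$
\lim_{D\to\infty}\sqrt D\,\Phi=\min\left(\frac{m_r}\pi,\frac{m_V}{\sqrt\pi}\right).\tag{9}
$$

**Theorem 2.** *Assume (A) and (B), and suppose that the limits satisfy $m_r<\sqrt\pi\,m_V$, that is, $\kappa_1<\kappa_2$. Then, for all sufficiently large $D$, the half-space $H$ attains the infimum in (1), and*

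$$
\Phi=\frac2\pi\,E\left[\arctan\frac ZW-\arctan\frac{Z-\ell}W;\ Z>\frac\ell2\right].\tag{10}
$$

The proofs are given in Section 4. We first apply the theorems, using the parameter $\xi=\delta/\sqrt2$ of TTV. Decimal values are numerical evaluations of the explicit formulas below.

### 3.1. Uniform volume sampling

Here $\ell\to\delta$, as it does for Gaussian jumps, and (3) gives

$$
m_r=\sqrt2\,\xi\operatorname{erfc}\frac\xi2,\qquad
m_V=\frac{2\xi}{\sqrt\pi}e^{-\xi^2/4}-\xi^2\operatorname{erfc}\frac\xi2 .
$$

The ratio $m_V/m_r=E[Z-\delta/2\mid Z>\delta/2]$ decreases strictly from $\sqrt{2/\pi}$ to $0$. It crosses $1/\sqrt\pi$ at $\xi_c\simeq1.152$, where $P_{acc}\simeq0.415$. For each $\xi<\xi_c$ the plane is an exact bottleneck when $D$ is large. For $\xi>\xi_c$ the sphere of median energy is narrower, and is asymptotically optimal.

The function $m_r$ is strictly log-concave and has its maximum $m^*\simeq0.6799$ at $\xi\simeq1.063$. At this point $\sqrt\pi\,m_V\simeq0.6970>m^*$. By (3), every jump law has $m_r\le m^*$, and near equality forces $\ell$ to concentrate at the maximizing length. Combining (7) and (9), we obtain the following limit on what any tuning can achieve.

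**Corollary 1.** *The supremum of $\sqrt D\,\Phi$ over all symmetric jump laws, isotropic or not, tends to $m^*/\pi\simeq0.2164$. Uniform volume sampling and Gaussian jumps attain this limit at $\xi\simeq1.063$. Along any sequence of laws attaining it, $P_{acc}\to0.452\ldots$*

### 3.2. Uniform radius sampling

The averages (3) are now independent of $D$:

$$
m_r=\sqrt2\left[\frac\xi2\operatorname{erfc}\frac\xi2-\frac{e^{-\xi^2/4}}{\sqrt\pi}+\frac1\xi\operatorname{erf}\frac\xi2\right],
$$

$$
m_V=\frac4{3\sqrt\pi\,\xi}\left[1+\Big(\frac{\xi^2}2-1\Big)e^{-\xi^2/4}\right]-\frac{\xi^2}3\operatorname{erfc}\frac\xi2 .
$$

The first formula is due to TTV. The ratio $m_V/m_r$ is a weighted running mean of the ratio in Section 3.1. It decreases strictly to $\frac23\sqrt{2/\pi}<1/\sqrt\pi$, so there is again a single transition from plane to sphere, now at $\xi_c\simeq2.349$.

Similarly, $m_r$ is the running mean of a strictly unimodal function. Its unique maximum lies at $\xi\simeq1.76332$ [2], where $m_r\simeq0.5298$ and $\sqrt\pi\,m_V\simeq0.5586$. Since (7) is uniform in $\xi$, we obtain the following.

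**Corollary 2.** *For uniform radius sampling, $\sup_\xi\sqrt D\,\Phi\to0.1686\ldots$ Any sequence of step sizes attaining this limit converges to the maximizer of the mean absolute displacement, where $P_{acc}\simeq0.558239$. At this maximizer, (10) holds for all large $D$.*

The maximum of the mean squared displacement, at $\xi\simeq2.616$, lies on the other side of the transition.

## 4. Dynamic behavior

Throughout this section (A) holds and $D$ is large. The positive constants $c,C$ do not depend on $D$ or on the region considered.

A non-increasing radial density is a mixture of uniform laws on balls. We can thus write $h=aU$, with $U$ uniform in the unit ball and $a$ an independent random radius. Since $|U|\to1$ in probability, $a$ has the same limiting law as $\ell$. Fix $0<a_1<a_2$ such that $P(a_1\le a\le a_2)\ge c$, and call these values of $a$ *moderate*. We write $Q_a$ for the flow at fixed $a$.

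### 4.1. Reduction to a radial problem

Let $p(R)$ be the fraction of the sphere of radius $R$ occupied by $A$. We also regard this *profile* as a function of $\rho$. Let $A^*$ be the region that meets every such sphere in a cap of the same measure, centered on the negative $x_1$ axis.

The rearrangement inequality of Baernstein and Taylor [12] states that, for bounded non-decreasing $k$, the integral of $k(n\cdot n')$ over a product of two subsets of the unit sphere with given measures is largest for concentric caps. For $R'<R$, the kernel $w_D(|Rn-R'n'|)$ is of this type. Hence (2) gives

$$
Q(A)\ge Q(A^*)=E_\downarrow S(p,p',\omega).\tag{11}
$$

To define $S$, take concentric caps of measures $p,p'$ and a uniform pair of unit vectors $n,n'$ at angle $\omega$. Then $S$ is the probability that exactly one of the two vectors lies in its cap. Clearly $S\ge|p-p'|$ and $S(\frac12,\frac12,\omega)=\omega/\pi$.

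Write $q=p-\frac12$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.**

*(a) For fixed $v_0<\frac12$, as $D\to\infty$ and $\omega\to0$, uniformly in $p,p'$ and $|v|\le v_0$,*

$$S\ge2v(p'-p)+2\omega\,I(\tfrac12+v)\,I(p)-o(\omega).$$

*(b) For $\omega\le\pi/6$ and $|v|\le\frac14$,*

$$S-\omega/\pi\ge2v(q'-q)-\Lambda\,\omega\,(v^2+q^2)$$

*with an absolute constant $\Lambda=\Lambda_0$. Any given $\Lambda>1$ may be used instead when $1/D$, $\omega$, $|v|$ and $|q|$ are small enough, whatever the value of $q'$.*

*(c) For $0<\omega<\pi$, $\ S(p,p',\omega)\ge S(\frac12,p',\omega)-C|q|(|q|+|q'|)/\sin\omega$.*

*(d) As $D\to\infty$, $\ S(p,p,\omega)\le\omega\,(\sqrt{2/\pi}\,I(p)+o(1))$, uniformly in $\omega$.*

Let $G_M$ be the event that $a,Z,N,|\rho|\le M$. The symbol $\rightsquigarrow$ means that the difference of the two sides vanishes when we take the upper limit in $D$ of its absolute value and then let $M\to\infty$.

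**Lemma 2.** *Let $g_D$ be functions of $\rho$, bounded in $L^1_{loc}$.*

*(a) If $E_\downarrow[|g_D'-g_D|;\ |\rho|\le L,\ a\text{ moderate}]=O(\varepsilon)$ for each $L$, then a subsequence converges in $L^1_{loc}$.*

*(b) Suppose that $g_D\to g$ in $L^1_{loc}$. Let $v(x,N)$ be smooth, vanish for large $|x|$, and satisfy $|v|+|\partial_xv|\le C(1+N)$. Then*

$$
\sqrt D\,E_\downarrow[v(\rho,N)(g_D'-g_D);G_M]\rightsquigarrow\sqrt{\tfrac\pi2}\,\kappa_2\int g\,(\partial_x-x)E[Nv(x,N)]\,d\gamma_1 .
$$

*(c) If in addition the $g_D$ are uniformly bounded, and $z$ is continuous with $|z(x,N)|\le C(1+N^2)$, then*

$$
\sqrt D\,E_\downarrow[\omega\,z(\rho,N)\,g_D;G_M]\rightsquigarrow\sqrt{\tfrac\pi2}\,\kappa_1\int g\,E[z(x,N)]\,d\gamma_1 .
$$

*(d) $\sqrt D\,E_\downarrow[\omega\mid\rho]\to\sqrt{\pi/2}\,\kappa_1$, uniformly for bounded $\rho$.*

Small regions are covered by the results of [8].

**Lemma 3.** *For every $M$ there is $p_0>0$ such that, for large $D$, $Q_a(A)\ge M\varepsilon\,\gamma(A)$ whenever $a$ is moderate and $\gamma(A)\le p_0$.*

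*Proof.* Suppose that a Metropolis chain for $\gamma$ accepts with probability at least $\alpha$ from every point. Suppose also that its proposal laws from points at distance at most $d$ are within $\alpha/2$ in total variation. By [8, Section 1.1 and Corollary 16],

$$
Q(A)\ge\frac\alpha8\min\left(1,\frac{d\,I(p_0/2)}{p_0}\right)\gamma(A)\qquad\text{for }\gamma(A)\le p_0\le\tfrac12 .
$$

The jumps with $x\cdot h\le0$ show that we may take $\alpha=\frac12e^{-a_2^2/2}$. Uniform laws on balls of radius $a$, with centers at distance $d$, are within $d\sqrt D/a$ in total variation. We may therefore take $d=\alpha a_1\varepsilon/2$. Finally, $I(p_0/2)/p_0\to\infty$ as $p_0\to0$. ∎

### 4.2. The sharp constant

Let $A_D$ be regions with $Q(A_D)=O(\varepsilon)$ and profiles $p_D$. By (11), the bound $S\ge|p-p'|$ and Lemma 2(a), we have $p_D\to p$ in $L^1_{loc}$ along a subsequence. Then $\gamma(A_D)\to\bar p:=\int p\,d\gamma_1$.

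Let $\sigma$ be smooth and compactly supported, with $|\sigma|<1$, and choose

$$
v(x,N)=F\!\left(\frac{\sigma(x)N}{\sqrt{1-\sigma(x)^2}}\right)-\frac12 .
$$

Two Gaussian integrals give

$$
2E[Nv]=\sqrt{2/\pi}\,\sigma,\qquad 2E[I(\tfrac12+v)]=\sqrt{2/\pi}\,\sqrt{1-\sigma^2}.
$$

On $G_M$ we have $\omega=O(\varepsilon)$ by (5), and we apply Lemma 1(a). Elsewhere we use $S\ge0$. Lemma 2(b,c) yields

$$
\liminf\sqrt D\,Q(A_D)\ge\int\left[\kappa_2\,p\,(\dot\sigma-x\sigma)+\kappa_1I(p)\sqrt{1-\sigma^2}\right]d\gamma_1 .
$$

Taking the supremum over $\sigma$ shows that $p$ has locally bounded variation and that

$$
\liminf\sqrt D\,Q(A_D)\ge\mathcal E(p):=\int\sqrt{\kappa_1^2I(p)^2+\kappa_2^2\,\dot p^{\,2}}\;d\gamma_1 .\tag{12}
$$

As usual, the singular part $\dot p_s$ of the derivative contributes $\kappa_2\int\varphi\,d|\dot p_s|$.

Bobkov's inequality [13] states that $\int\sqrt{I(p)^2+\dot p^{\,2}}\,d\gamma_1\ge I(\bar p)$ for locally Lipschitz $p:\mathbb R\to[0,1]$. It extends to locally bounded variation by making $p$ constant on each side of a large interval and then mollifying. Therefore

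$$
\mathcal E(p)\ge\min(\kappa_1,\kappa_2)\,I(\bar p).\tag{13}
$$

If $\kappa_1<\kappa_2$, equality in (13) forces $p$ to be constant. Otherwise, replacing $\kappa_2$ by $\kappa_1$ would strictly decrease $\mathcal E(p)$.

*Proof of Theorem 1.* Equations (12) and (13) give the lower bound in (8).

A cone has a constant profile $p$. By Lemma 1(d) and (6), its flow is at most $\varepsilon(\kappa_1I(p)+o(1))$.

The ball $\{\rho<s_D\}$ of measure $p$ has $s_D\to F^{-1}(p)$, and its flow is

$$P(Z>\ell/2,\ s_D\le\rho<s_D+\varepsilon Y).$$

Given $(\ell,Z)$, the density of $\rho$ is uniformly bounded, and it converges to $\varphi$ uniformly for bounded $\rho$ and $Z$. Since $Y\le Z^2$ and $E_\downarrow Y=\kappa_2$, this flow is $\varepsilon(\kappa_2I(p)+o(1))$. This proves (8), and taking $p=\frac12$ gives the upper bound in (9).

By Lemma 3, regions with $Q(A_D)/\gamma(A_D)=O(\varepsilon)$ have measure bounded away from zero. The lower bound in (9) now follows from (12) and (13), because $I(p)/p$ is strictly decreasing and equals $\sqrt{2/\pi}$ at $p=\frac12$. ∎

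### 4.3. Exactness of the plane

Theorem 1 does not exclude regions that beat $H$ by a vanishing relative amount. We rule them out by rescaling their deviation from $H$ and passing to the limit again. Combining a limit problem with a second variation is a known route to exact minimizers; see [14] for nonlocal energies in fixed dimension. Here the dimension grows, and the deviation could concentrate in regions of very small probability, including the neighborhood of the origin where $\omega$ is not small.

Call a downhill move *inner* if $R'\le2a$, and *outer* otherwise. On outer moves $R>R'>2\ell$, so $\omega\le\pi/6$. For any profile, set

$$
\chi(R)=\min\Big(1,\frac R{2a_1}\Big),\qquad\eta^2=E[q^2\chi],\qquad J=E[q^2\chi;\ R\le2a,\ a\text{ moderate}].
$$

Since $\ell\le a$, assumption (B) gives $P(a\le s)\le Cs$. Outer moves require $a<R/2$, so (6) implies

$$
E_\downarrow[\omega;\text{outer}\mid R]\le C\varepsilon\chi(R).\tag{14}
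$$

The inner moves are treated in Appendix C, with the following result.

**Lemma 4.** *Under (A) and (B), every profile satisfies*

$$
E_\downarrow[S-\omega/\pi;\text{inner}]\ge cJ-Ce^{-cD}\eta^2,\qquad E_\downarrow[q^2;\text{inner}]\le Ce^{-cD}\eta^2 .
$$

*Proof of Theorem 2.* Suppose that, for infinitely many $D$, there is a region with $0<\gamma(A_D)\le\frac12$ and $Q(A_D)<2Q(H)\gamma(A_D)$. We pass to subsequences as needed.

By Lemma 3 and Section 4.2, the profiles converge to some $p$ with $0<\bar p\le\frac12$ and

$$
\kappa_1I(\bar p)\le\mathcal E(p)\le2\kappa_1I(\tfrac12)\,\bar p .
$$

This forces $\bar p=\frac12$ and equality in (13). Hence $p\equiv\frac12$ and $\eta\to0$.

From now on, $q$ refers to the profile of $A_D$. Since $Eq=\gamma(A_D)-\frac12\le0$, equation (11) gives

$$
E_\downarrow[S-\omega/\pi]<2Q(H)\,Eq\le-c\,\varepsilon|Eq| .
$$

The strict inequality shows that $\eta>0$. By Lemmas 1(b) and 4, any choice of $v\in[-\frac14,\frac14]$ as a function of the move satisfies

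$$
c\,\varepsilon|Eq|+cJ+E_\downarrow[2v(q'-q);\text{outer}]
\le E_\downarrow[\Lambda\omega(v^2+q^2);\text{outer}]+Ce^{-cD}\eta^2 .\tag{15}
$$

We use this inequality twice.

*First choice: compactness.* Write $\Delta=q'-q$, and take

$$v=c_0(\eta+|q|+|\Delta|)\operatorname{sign}\Delta,\qquad\Lambda=\Lambda_0 .$$

For a small constant $c_0$ we have $|v|\le\frac14$, and the term in $c_0^2\Delta^2$ on the right of (15) is absorbed on the left. By (6) and (14),

$$
\varepsilon|Eq|+J+E_\downarrow[(\eta+|q|+|\Delta|)|\Delta|;\text{outer}]\le C\varepsilon\eta^2 .\tag{16}
$$

Put $u_D=q/\eta$. Then $Eu_D\to0$ and $E_\downarrow[|u_D'-u_D|;\text{outer}]\le C\varepsilon$. The $u_D$ are bounded in $L^2_{loc}$, and downhill moves with bounded $\rho$ and $a$ are outer for large $D$. Lemma 2(a) therefore gives $u_D\to u$ in $L^1_{loc}$.

To show that no mass is lost in this limit, put $g=u_D^2\chi$, so that $Eg=1$. Consider moves with moderate $a$.

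- On outer moves $\chi=\chi'=1$, and $|g'-g|\le(2|q|+|\Delta|)|\Delta|/\eta^2$.
- On inner moves we use $|g'-g|\le g+g'$. Lemma 4 bounds the contribution of $g$ by $Ce^{-cD}$. That of $g'$ is at most $J/\eta^2$, because the chain at fixed $a$ preserves $\gamma$.

It follows from (16) that

$$
\int_0^\infty E[Q_a(\{g>s\});\ a\text{ moderate}]\,ds=E_\downarrow[|g'-g|;\ a\text{ moderate}]\le C\varepsilon .
$$

Given $M$, take $p_0$ from Lemma 3. For $s\ge1/p_0$ we have $\gamma(g>s)\le p_0$, and so $E(g-1/p_0)_+\le C/M$ for large $D$. Thus the functions $u_D^2\chi$ are uniformly integrable.

Consequently $u_D\to u$ in $L^2_{loc}$, and $E[u_D^2\chi;|\rho|>L]$ is uniformly small for large $L$. The same holds for $E[|u_D|;|\rho|>L]$ by the Cauchy–Schwarz inequality, since $E[1/\chi]$ is bounded. We conclude that

$$
\int u\,d\gamma_1=0,\qquad\int u^2\,d\gamma_1=1.\tag{17}
$$

*Second choice: the constant.* Let $\tau$ be smooth and compactly supported. Take $v=\eta\,\tau(\rho)N$ on $G_M$ and $v=0$ elsewhere. For fixed $M$, $v\to0$ uniformly. Discard the first two terms of (15) and divide by $\varepsilon\eta^2$.

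By Lemma 1(b), we may use any fixed $\Lambda>1$ except where $|q|$ or $\omega$ exceeds a fixed threshold. There we use $\Lambda_0$. These exceptional moves contribute nothing in the limit. For $|q|$, this follows from $\eta\to0$, uniform integrability and (14). For $\omega$, it follows from the second moment in (6) when $|\rho|\le L$. By (14), the contribution of $|\rho|>L$ is uniformly small for large $L$.

Apply Lemma 2(b) to the left side, Lemma 2(c) to the term in $v^2$, and Lemma 2(d) to the term in $q^2$. Using $EN^2=1$ and (17), and letting $\Lambda\downarrow1$, we find

$$
2\kappa_2\int u\,(\dot\tau-x\tau)\,d\gamma_1\le\kappa_1\left(\int\tau^2d\gamma_1+1\right).\tag{18}
$$

A cutoff extends (18) to polynomial $\tau$.

By (17), $u=\sum_{j\ge1}c_j\mathrm{He}_j$ in the monic Hermite polynomials, with $\sum j!\,c_j^2=1$. Take $\tau=-\sum_{j=1}^nc_j\mathrm{He}_{j-1}$. Then

$$
\dot\tau-x\tau=\sum_{j=1}^nc_j\mathrm{He}_j,\qquad\int\tau^2d\gamma_1=\sum_{j=1}^n(j-1)!\,c_j^2\le1 .
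$$

As $n\to\infty$, (18) gives $\kappa_2\le\kappa_1$, contrary to the hypothesis. Hence $\Phi=2Q(H)$ for all large $D$, which is (10). ∎

## 5. Conclusion

For the SHO in high dimensions and the jump laws considered here, the two static averages $\langle|\Delta r|\rangle$ and $\langle|\Delta V|\rangle$ determine, to leading order, the longest mean time spent in a region of probability at most one half. The bottleneck is a plane for short jumps and asymptotically a sphere for long ones. In both sampling schemes the optimum lies in the planar regime, which justifies the mean absolute displacement as a criterion for the conductance. By this measure, uniform radius sampling reaches asymptotically $78\%$ of the best value available to a symmetric jump law.

The proof of Theorem 2 uses compactness and gives no explicit threshold for $D$. We have not shown that the sphere is an exact minimizer in finite dimension. The optimal step sizes found here concern $\Phi$ and need not maximize $\lambda_1$.

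## Appendix A. Two spherical caps

We prove Lemma 1. Write the caps as $\{\sqrt D\,n_1<t\}$ and $\{\sqrt D\,n_1'<t'\}$. Let $\Xi$ be $\sqrt D$ times a coordinate of a uniform unit vector in $\mathbb R^{D-1}$, and put

$$K(s)=(1-s^2/D)_+^{(D-2)/2}.$$

The densities of $\sqrt D\,n_1$ and $\Xi$ converge uniformly to $\varphi$. Also $K(s)\to e^{-s^2/2}$ uniformly, and $K(s)\ge1-s^2/2$ for $D\ge4$.

For $0<\omega<\pi$ we have

$$
\frac{\partial S}{\partial p'}=1-2P\left(\sqrt{1-t'^2/D}\;\Xi\sin\omega<t-t'\cos\omega\right),\tag{A1}
$$

$$
\frac{\partial S}{\partial\omega}=\frac{K(T)}\pi,\qquad T^2=t'^2+\left(\frac{t-t'\cos\omega}{\sin\omega}\right)^2 .\tag{A2}
$$

The first follows by conditioning on $n'$. The second is a classical identity of Schläfli type, which can be seen as follows.

Fix $n,n'$ and choose the axis of the caps uniformly. Its projection onto their plane, multiplied by $\sqrt D$, has a uniform angle and an independent length $\varrho$ with $P(\varrho>s)=K(s)$. Given $\varrho$, the two events are arcs of a circle cut off by two lines. The fraction of the circle in their symmetric difference grows with $\omega$ at rate $1/\pi$ when the lines cross inside the circle, and is otherwise constant. The lines cross at distance $T$ from the center, which proves (A2).

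For $p=p'$ we have $T\ge|t|$, and part (d) follows.

For part (c), exchange the roles of the caps in (A1). This gives

$$|\partial S/\partial p|\le C(|q|+|q'|)/\sin\omega$$

when $|q|,|q'|\le\frac14$, because then $|t|\le C|q|$ and $|t'|\le C|q'|$. Otherwise the same bound follows from $|\partial S/\partial p|\le1$. Integration from $\frac12$ to $p$ proves (c).

Let $|v|<\frac12$, and let $\zeta$ be the quantile of $\Xi$ of order $\frac12+v$. We claim that, for $0\le\omega<\pi/2$,

$$
S(p,p',\omega)\ge2v(p'-p)+\frac\omega\pi\,K(\zeta)\,K\!\left(\frac{|t|+|\zeta|\sin\omega}{\cos\omega}\right).\tag{A3}
$$

Put $\underline S(s)=\min_{p'}[S(p,p',s)-2v(p'-p)]$. This function is Lipschitz and non-decreasing, and $\underline S(0)=0$. Wherever it is differentiable, its derivative is $K(T)/\pi$ evaluated at any minimizer.

Suppose that $|t|<\sqrt D\cos s$. The derivative (A1) then tends to $-1$ as $p'\to0$ and to $1$ as $p'\to1$, so minimizers are interior. They satisfy

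$$t-t'\cos s=-\zeta\sin s\,\sqrt{1-t'^2/D}.$$

It follows that $1-T^2/D=(1-t'^2/D)(1-\zeta^2/D)$ and $|t'|\le(|t|+|\zeta|\sin s)/\cos s$. Therefore

$$
\frac{d\underline S}{ds}\ge\frac1\pi K(\zeta)\,K\!\left(\frac{|t|+|\zeta|\sin s}{\cos s}\right).
$$

If $|t|\ge\sqrt D\cos s$, the right side vanishes and the bound still holds. The right side is non-increasing in $s$, so integration gives (A3).

Part (a) follows from (A3), since $K(t)-\sqrt{2\pi}\,I(p)$ and $K(\zeta)-\sqrt{2\pi}\,I(\frac12+v)$ tend uniformly to zero.

For part (b), the product of the two factors $K$ in (A3) is at least

$$
1-\frac{\zeta^2}2-\frac{(|t|+|\zeta|\sin\omega)^2}{2\cos^2\omega}.
$$

When $|q|\le\frac14$ we use $|t|\le C|q|$ and $|\zeta|\le C|v|$. When $|q|>\frac14$ the product is at least $0\ge1-16q^2$. This gives $\Lambda_0$. Finally, $t/q$ and $\zeta/v$ tend to $\sqrt{2\pi}$ as $q,v,1/D\to0$, which gives the last assertion of (b). ∎

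## Appendix B. Limits of radial functions

We prove Lemma 2. Given $\rho$ in a bounded set, $Z$ is $R$ times a coordinate of a uniform unit vector. Its density therefore tends uniformly to $\varphi$. By (5), $\sqrt D\,\omega-\ell\to0$ uniformly on downhill moves with bounded $\rho$ and $Z$. The bound $\sqrt D\,\omega\le2\pi Z$ controls large $Z$. This proves (d).

For (a), keep only moderate $a$ and $\ell\ge a/2$. Given $|\rho|\le L$, the density of $Y$ is then bounded below on $(0,1)$, so

$$
\int_0^1\!\int_{-L}^L|g_D(x-\varepsilon y)-g_D(x)|\,dx\,dy=O(\varepsilon).
$$

We now use the compactness argument of Bourgain, Brezis and Mironescu [15]. Let $k$ be a smooth probability density supported in $(0,1)$, and put $\hat g_D(x)=\int g_D(x-\varepsilon y)k(y)\,dy$. Then $\hat g_D-g_D\to0$ in $L^1(-L,L)$. The derivative of $\hat g_D$ is

$$\varepsilon^{-1}\int[g_D(x-\varepsilon y)-g_D(x)]\,\dot k(y)\,dy,$$

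which is bounded in $L^1(-L,L)$. Helly's theorem and a diagonal argument prove (a).

For (b) and (c), condition on $(a,\ell,Z,N)$ with $a,Z,N\le M$. The variable $\rho=(W^2+Z^2-D)/\sqrt{2D}$ has a shifted and rescaled $\chi^2$ density $j_D$. By Stirling's formula, $j_D$ and its derivative converge locally uniformly to $\varphi$ and $\dot\varphi$, uniformly in the conditioning.

Take $M$ so large that $v$ vanishes for $|x|\ge M$. The conditional average in (b) is

$$
\int g_D(x)\,\frac{(vj_D)(x+\varepsilon Y)-(vj_D)(x)}\varepsilon\,dx=Y\int g\,(\partial_x-x)v\,d\gamma_1+o(1).
$$

The conditional average in (c) is $\ell\int_{-M}^Mg\,z\,d\gamma_1+o(1)$. Both errors are uniform in the conditioning.

Since $\ell\le2Z$, $Y\le Z^2$ and the laws of $a$ are tight, the truncation can be removed from these expressions as $M\to\infty$, uniformly in $D$. Equation (4) then gives (b) and (c). ∎

## Appendix C. Moves near the origin

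We prove Lemma 4. Put $b=\min(1,R/a)$ and $b'=\min(1,R'/a)$.

Given $R$ and $a$, an inner move has probability at most $b^D$, because $X'$ must fall in the centered ball of radius $R$. It also has probability at most $Ce^{-cD}$. Indeed, it requires $R\le3a$ and $\ell<2Z$, and hence $|U|<\frac12$ or $Z/R>\frac1{12}$.

Let $U_\perp$ be the component of $U$ orthogonal to $X$, so that $R'\sin\omega=a|U_\perp|$. On inner moves, $\sin\omega\ge|U_\perp|/2$ and $b'\ge|U_\perp|$. The moment $E|U_\perp|^{-8}$ is bounded for large $D$. The Cauchy–Schwarz inequality and the geometric mean of the two probability bounds give

$$
E_\downarrow[(b'\sin\omega)^{-2};\text{inner}\mid R,a]\le Ce^{-cD}b^2 .
$$

By (B),

$$E[b^2\mid R]=\int_0^1P(a<R/\sqrt s\mid R)\,ds\le C\chi(R).$$

Consequently

$$
E_\downarrow[q^2(b'\sin\omega)^{-2};\text{inner}]\le Ce^{-cD}\eta^2,\qquad
E_\downarrow[q'^2b'^2]\le E[q^2b^2]\le C\eta^2,
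$$

where the second estimate uses stationarity at fixed $a$.

The first estimate contains the second assertion of the lemma. Together, by Cauchy–Schwarz, the two estimates bound the average over inner moves of the error term in Lemma 1(c) by $Ce^{-cD}\eta^2$. It remains to prove that

$$
E_\downarrow[S(\tfrac12,p',\omega)-\omega/\pi;\text{inner}]\ge cJ.\tag{C1}
$$

At fixed $a$, the left side is the average over inner moves of

$$|1_H(X)-1_{A^*}(X')|-|1_H(X)-1_H(X')|.$$

This vanishes unless $X'\in A^*\triangle H$, and then equals the sign of $X_1X_1'$. Let $\bar y$ be the reflection of $y$ in $\partial H$, and let $B(y,a)$ be the ball of center $y$ and radius $a$. Pairing each $x$ with its reflection, the average becomes

$$
\int_{y\in A^*\triangle H,\ |y|\le2a}\Gamma(y)\,\gamma(dy),\qquad
\Gamma(y)=\frac1{|B(0,a)|}\int_{\substack{x\in B(y,a)\setminus B(\bar y,a)\\|x|>|y|}}e^{V(y)-V(x)}dx\ge0 .
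$$

Let $a$ be moderate, $|y|\le2a$ and $|y_1|\le2a\varepsilon$. We claim that $\Gamma(y)\ge c\sqrt D\,|y_1|$.

The exponential is at least $e^{-9a_2^2/2}$. Write $x=y+aU$, with $y=(y_1,y_*)$ and $U=(U_1,U_*)$. Since $E(1-|U_*|^2)=3/(D+2)$, the event

$$U_*\cdot y_*\ge0,\qquad1-|U_*|^2\le6/D$$

has probability at least $\frac14$. On this event,

$$|x|^2\ge|y_*|^2+a^2(1-6/D)>|y|^2\qquad(D>10).$$

Given such a $U_*$, the point $x$ is uniform on a chord of $B(y,a)$ of length at most $2\sqrt6\,a\varepsilon$. The corresponding chord of $B(\bar y,a)$ is shifted by $2|y_1|$. Thus $x\notin B(\bar y,a)$ with conditional probability at least $\sqrt D\,|y_1|/(\sqrt6\,a)$, which proves the claim.

On a sphere of radius $r\le2a$, the set $A^*\triangle H$ is the belt where $s=\sqrt D\,y_1/r$ lies between $0$ and $t$. The density of $s$ is bounded below on $[-1,1]$, and $|q|\le C\min(|t|,1)$. The spherical average of $\Gamma\,1_{A^*\triangle H}$ is therefore at least

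$$
c\,r\int_0^{\min(|t|,1)}s\,ds\ge c\,\chi(r)\,q(r)^2 .
$$

Integrating over $r\le2a$ and moderate $a$, and using $\Gamma\ge0$ for all other $a$, gives (C1). ∎
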